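\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Finite-State Ludii Games Strategically Simulate Rational Chance with One Player, Computable Chance with Two, and All Chance with Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The description language of the Ludii general game system has been shown to be universal for finite extensive-form games. However, a description lists rational weights, whereas a chance node may carry any real probabilities. We determine exactly how far beyond the rationals universality extends for Ludii games with finitely many states, when equivalence is weakened to strategic simulation. The players, who have unlimited memory and computing power, may then help to generate chance, provided that no single player can bias it. With a finite game tree, the attainable probabilities are the rationals for one or two players, and the algebraic numbers for three or more. If play may cycle, they are the rationals for one player, the computable reals for two, and all reals for three or more. If the result of a toss must stay hidden from players who can count moves, no number of players gets past the algebraic numbers. With at least two players, none of our constructions needs randomness in the rules.
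\end{abstract}

\section{Introduction}

General game playing relies on languages in which the rules of a game can be handed to an agent. Such a language is called \emph{universal} if it can express every finite extensive-form game. Thielscher~\cite{Thielscher} established this property for GDL-II, and Soemers, Piette, Stephenson and Browne~\cite{Soemers} established it for the language of Ludii (L-GDL).

The theorem of~\cite{Soemers} admits real chance probabilities and requires them to be reproduced exactly. There are only countably many descriptions, so a restriction is needed. The evident one is to rational probabilities, and the later universality theorem for Regular Games states it explicitly~\cite{Miernik}. Two remarks in~\cite{Soemers} suggest that more may be possible. Ludii has no nature player, so ordinary players are in control at chance nodes. Also, a Ludii game on a finite board can last indefinitely. Could the players be made to \emph{generate} probabilities that the description cannot list?

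Sometimes they can. Let three players each secretly choose $0$, $1$ or $*$. The result is heads if all choose $*$, or if all choose bits and the sum is even. Each player is advised to choose $*$ with probability $\sqrt2-1$, and a uniform bit otherwise. If two follow this advice, the third obtains heads with probability $(\sqrt2-1)^2$ by choosing $*$, and $(2-\sqrt2)^2/2$ by choosing a bit. Both numbers equal $3-2\sqrt2$. Deterministic rules have thus produced an irrational coin that no single player can influence.

In this paper we find the exact limits of this phenomenon for finite-state games with rational data and one deviating player. Table~\ref{Tab:Main} gives the answer for single coins. Its first and last columns also characterise the games that can be \emph{strategically simulated}, a notion that preserves outcome distributions and unilateral deviations but may change the order of play. For example, a coin of bias $1/\pi$ is impossible with a finite tree, however many players take part. Two players can toss it on a finite board with cycles, but the toss necessarily leaks information about its result.

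\begin{table}[t]
\caption{Attainable probabilities for $k$ players. $\mathbb{A}$ denotes the real algebraic numbers and $\mathbb{R}_c$ the computable reals.}
\label{Tab:Main}
\centering
\begin{tabular}{cccc}
\hline
 & Bounded & Secret & Unrestricted\\
\hline
$k=1$ & $\mathbb{Q}$ & $\mathbb{Q}$ & $\mathbb{Q}$\\
$k=2$ & $\mathbb{Q}$ & $\mathbb{A}$ & $\mathbb{R}_c$\\
$k\geq3$ & $\mathbb{A}$ & $\mathbb{A}$ & $\mathbb{R}$\\
\hline
\end{tabular}
\end{table}

The rational constructions are classical. They are the jointly controlled lotteries of Aumann, Maschler and Stearns~\cite{Aumann}. Related methods generate rational correlation devices~\cite{Lehrer} and remove rational chance from stochastic games~\cite{Chatterjee}. Arbitrary real distributions have been reached in other models. Di Tillio~\cite{DiTillio} does so by amending the model of~\cite{Lehrer}. Solan, Solan and Solan~\cite{Solan} use a referee who maintains a real-valued martingale, and their exact mechanism need not stop after a deviation. Our referee is a finite object and must stop almost surely.

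For games with finite rational data, Bubelis~\cite{Bubelis} realised every algebraic number as a three-player equilibrium payoff. There each player has her own payoff function, whereas we need a single function that none of the three can affect. The closest work is by Asadi and Chatterjee~\cite{Asadi}, who realise every algebraic number as the value of a two-player absorbing game. Our two-player algebraic coin is a version of their construction by a matrix pencil with positive null vectors, and we do not claim it as new. To our knowledge, the bounded algebraic coin, the computable coin and the resulting classification are new.

Section~\ref{Sec:Background} fixes the model, and Section~\ref{Sec:Construction} describes the constructions. Section~\ref{Sec:Proof} states and proves the classification, including all impossibility results. Section~\ref{Sec:Discussion} considers the order of play, payoffs and coalitions, and Section~\ref{Sec:Conclusion} concludes.

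\section{Background}\label{Sec:Background}

\subsection{Extensive-Form Games}

A finite extensive-form game $\mathcal{G}$ is played on a finite tree whose inner nodes belong to one of $k$ players or to nature. At a chance node $s$, the child $s'$ is selected with probability $\mathcal{D}(s,s')$. We delete branches of probability zero. The nodes of each player are partitioned into information sets, and a pure strategy selects an action at each of them. Throughout, no path meets an information set twice, as is always the case under perfect recall. Every node is then reached with positive probability under some pure profile. We will preserve distributions over leaves, so payoffs can be ignored until Section~\ref{Sec:Discussion}.

\subsection{Finite-State Ludii Games}

\begin{assumption}\label{As:Finite}
A Ludii game has finitely many states, and its random choices have rational probabilities. No external cap is placed on the length of play.
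\end{assumption}

\begin{assumption}\label{As:Players}
Players remember their observations and notice whenever a move is made. They may randomise privately with any real probabilities, and have no computational limits.
\end{assumption}

We use the following description of such games.

\begin{definition}
A \emph{machine} has a finite set of states, one of which is initial. Some other states are final and labelled with outcomes. Each player $i$ has a finite set $A_i$ of moves and a finite set $O_i$ of observations. In each round all players choose a move. The next state, and one observation per player, are then drawn with rational probabilities that depend on the current state and the moves. The machine is \emph{deterministic} if these probabilities are all $0$ or $1$. It is \emph{bounded} if, for some $T$, every play ends within $T$ rounds.
\end{definition}

Under our assumptions every Ludii game is a machine. One round sets up the board, and each further round executes one move. Only the mover's choice is read, as an index into her legal moves. A game with a finite tree gives a bounded machine. The translation in the other direction is in Subsection~\ref{Sub:Description}.

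The \emph{view} of player $i$ is her sequence of observations. A pure strategy is a map $O_i^*\to A_i$. These maps form a compact product space, and a \emph{strategy} is a Borel probability measure on it. Different players randomise independently. A \emph{variant} of a strategy profile $\sigma$ is a profile that differs from $\sigma$ for at most one player. Probabilities are linear in each player's strategy, so the conditions below need only be checked for pure deviations.

\subsection{Coins and Simulations}

\begin{definition}
A \emph{coin of bias $p$} is a machine with outcomes heads and tails, together with a profile $\sigma$, such that under every variant of $\sigma$ play ends almost surely and heads has probability $p$. A player who follows $\sigma$ is \emph{honest}. The coin is \emph{secret} if, for each $i$, the outcome is independent of the final view of $i$ whenever all other players are honest.
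\end{definition}

\begin{definition}\label{Def:Sim}
A $k$-player machine $M$ whose outcomes are the leaves of a $k$-player game $\mathcal{G}$ \emph{(strategically) simulates} $\mathcal{G}$ if there are maps $\tau_i$, from the pure strategies of $i$ in $\mathcal{G}$ to her strategies in $M$, with the following properties.
\begin{enumerate}
\item For each pure profile $\pi$ of $\mathcal{G}$, the profiles $\tau(\pi)$ and $\pi$ give the same distribution over leaves.
\item For each strategy $\rho_i$ in $M$ there is a mixed strategy $\hat\rho_i$ in $\mathcal{G}$ such that, for all pure $\pi_{-i}$, the profiles $(\rho_i,\tau_{-i}(\pi_{-i}))$ and $(\hat\rho_i,\pi_{-i})$ give the same distribution over leaves. In particular, play ends almost surely.
\end{enumerate}
\end{definition}

Extended linearly, $\tau$ takes each Nash equilibrium of $\mathcal{G}$ to one of $M$ with the same outcome distribution, whatever the payoffs are.

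A real number is \emph{computable} if an algorithm approximates it to any requested rational precision. All four sets in Table~\ref{Tab:Main} are fields.

\section{From Real Probabilities to L-GDL}\label{Sec:Construction}

This section describes the machines, and the next verifies them. We fix $p\in(0,1)$. Observations are blank unless specified, and the moves of any players not mentioned are ignored. For rational $p$, a single random transition is already a bounded secret coin.

\subsection{Defining the Game Description}\label{Sub:Description}

Let $k\geq2$, and let $D$ be a common denominator of the probabilities of a machine $M$. Each transition is then a function of the state, the moves and a uniform element of $\mathbb{Z}_D$. We obtain a deterministic machine $M'$ by a jointly controlled lottery~\cite{Aumann,Chatterjee}. Players $1$ and $2$ attach an element of $\mathbb{Z}_D$ to every move, and the sum replaces the uniform element. Observations are unchanged, and honest players attach fresh uniform elements.

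To write $M'$ in L-GDL, we apply the construction of~\cite[Sec.~III]{Soemers} to its state graph. Within a round, the players move in the order $1,\dots,k$. A hidden subgraph has a vertex for each pair of a state and a list of the moves made so far in the round, and the neutral marker occupies the current pair. A subgraph visible only to player $i$ has a vertex for each element of $O_i$. She makes her $j$th move by selecting vertex $j$, with spare vertices added if necessary. The consequences advance the neutral marker, update the observation markers at the end of a round, and restore the hidden regions. The end rules test the neutral marker. None of these rules requires the graph to be acyclic, and none uses the \texttt{random} ludeme. For $k=1$ we keep the random transitions and use that ludeme as in~\cite{Soemers}.

\subsection{Defining Algebraic Coins}\label{Sub:Algebraic}

Let $p$ be algebraic, and let $C$ be the companion matrix of its minimal polynomial over $\mathbb{Q}$. Since $p$ is a simple eigenvalue, there are vectors $v,w$ over $\mathbb{Q}(p)$ with $Cv=pv$, $w^{\top}C=pw^{\top}$ and $w^{\top}v=1$. Put
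\[
F(x,y)=y^{\top}x,\qquad H(x,y)=y^{\top}Cx.
\]
Then $F(v,w)=1$, $H(v,w)=p$, and for all $x,y$,
\begin{equation}\label{Eq:Eigen}
H(x,w)=pF(x,w),\quad H(v,y)=pF(v,y).
\end{equation}
Choose boxes with rational corners around $v$ and $w$, small enough that on their product
\[
0<H<\min(1,F),\qquad \tfrac12<F<1+H.
\]
Player $1$ chooses a corner $x$ of the first box, and player $2$ a corner $y$ of the second. Honest players round each coordinate independently, afresh in every round, so that $x$ has mean $v$ and $y$ has mean $w$.

In the \emph{two-player machine}, each round ends the game with heads with probability $H(x,y)/2$, and with tails with probability $(F(x,y)-H(x,y))/2$. Otherwise another round follows.

The \emph{three-player machine} has just one round. Player $3$ chooses $t\in\{0,1\}$, with mean $p$ if she is honest, and heads has probability
\begin{equation}\label{Eq:Three}
H(x,y)+\bigl(1-F(x,y)\bigr)\,t.
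\end{equation}
By the choice of boxes, both machines have valid rational transition probabilities.

\subsection{Defining Computable Coins}\label{Sub:Computable}

Let $p$ be computable and $k=2$. The machine will compute digits of $p$, while the players keep its counters. When they disagree, it compares two exponentially unlikely hidden events in order to favour the truthful player. That test is due to Freivalds~\cite{Freivalds}. Condon and Lipton~\cite{Condon} used it to check counter programs, and Feige and Shamir~\cite{Feige} studied finite-state verifiers with competing provers. Such tests sometimes err, and a coin must be exact. We therefore add a final phase in which the honest player cancels her opponent's remaining influence.

Choose rationals $\theta>0$ and $r$ with $2\theta<\min(p,1-p)$ and $p-\theta/100<r\leq p$. To \emph{stop with score} $z\in[-1,1]$ means to output heads with probability $r+\theta z\in[0,1]$, and tails otherwise. Write
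\[
\frac{100(p-r)}{\theta}=\sum_{n\geq1}d_n32^{-n},\qquad d_n\in\{0,\dots,31\}.
\]
The map $n\mapsto d_n$ is computable, by long division if the left side is rational and by successive approximation otherwise. Set
\[
y_n=\frac1{100}\sum_{m\geq n}2^{n-m-1}16^{-m}d_m.
\]
Then $p=r+\theta y_1$, and
\begin{equation}\label{Eq:Tail}
y_n=\frac{16^{-n}d_n}{200}+\frac{y_{n+1}}2,\quad 0\leq y_n\leq0.31\cdot16^{-n}.
\end{equation}

Fix a counter program that halts with output $d_n$ when started with $n$ in its first counter and zero in the others~\cite{Minsky}. Each instruction increments a counter, tests a counter and decrements it if it is nonzero, or halts with a specified digit. The machine stores the current instruction, but neither the counters nor $n$.

It also stores finitely many hidden bits, called \emph{flags}: $E$, $L$, and a pair $P_c,N_c$ for each counter $c$. To \emph{thin} a flag is to multiply it by a fresh random bit of mean $1/4$. In a \emph{contest}, each player is assigned a flag. If exactly one of the two flags is $1$, its holder is the \emph{winner}. Otherwise there is no winner.

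Initially $E=1$. Play proceeds in stages $n=1,2,\dots$. A stage thins $E$ twice and then starts an \emph{attempt}, which runs as follows.
\begin{enumerate}
\item \emph{Resetting.} Set $L$ and all $P_c,N_c$ to $1$. Thin $L$ and every $N_c$ once.
\item \emph{Loading.} Ask both players whether the first counter, which starts the attempt at zero, has reached $n$.
 \begin{itemize}
 \item If both say no, increment it by thinning $P_1$ twice. Also thin $L$ twice, and ask again.
 \item If both say yes, go to step 3.
 \item If they disagree, hold a contest with $E$ for the player who said yes and $L$ for the other. Enter the settlement, whether or not there is a winner.
 \end{itemize}
\item \emph{Running.} Follow the program from its first instruction. To increment $c$, thin $P_c$ twice. To test $c$, ask both players whether it is zero.
 \begin{itemize}
 \item If they agree, follow their answer. If it is no, decrement $c$ by thinning $N_c$ twice.
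 \item If they disagree, hold a contest with $P_c$ for the player who said yes and $N_c$ for the other. If there is a winner, enter the settlement. Otherwise start a new attempt in the same stage.
 \end{itemize}
\item \emph{Halting.} When the program outputs $d$, stop with score $dE/100$ with probability $1/2$. Otherwise begin the next stage.
\end{enumerate}
In each round of the \emph{settlement}, both players choose a sign in $\{-1,1\}$. With probability $1/2$ the machine then stops. The score is the winner's current sign, or $0$ if there is no winner.

The players observe all moves and the flow of control, including the start of every stage and attempt. We call this the \emph{public history}. They observe neither the flags nor the identity of the winner.

An honest player answers truthfully. Suppose that a settlement begins in stage $n$. Let $\beta$ and $\gamma$ be the probabilities, given the public history, that she and her opponent respectively are the winner. Writing $h'_j$ for the opponent's $j$th sign, she draws her own signs $h_1$ and $h_{j+1}$ with conditional means
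\begin{equation}\label{Eq:Signs}
\frac{y_n}{\beta}\qquad\text{and}\qquad\frac{y_n-2\gamma h'_j}{\beta}.
\end{equation}
We show below that these lie in $[-1,1]$. After histories that her own strategy rules out, she plays arbitrarily.

\subsection{Defining Arbitrary Coins}\label{Sub:Arbitrary}

Let $k\geq3$ and $p=\sum_{n\geq1}b_n2^{-n}$ with $b_n\in\{0,1\}$. In round $n$, players $1$, $2$ and $3$ each submit a bit, which is $b_n$ for an honest player. With probability $1/2$ the machine stops, and it then outputs heads exactly if the majority bit is $1$. This adds a vote to a standard sampling method~\cite{Knuth}.

\subsection{Defining the Complete Game}\label{Sub:Game}

A chance node with probabilities $q_1,\dots,q_m$ can be resolved by independent coins of biases $q_j/(q_j+\dots+q_m)$ for $j<m$. The first heads selects the branch, and branch $m$ is taken if there is none. These biases lie in every field that contains the $q_j$.

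The machine for $\mathcal{G}$ begins with a round in which each player secretly names a pure strategy of $\mathcal{G}$. It then runs the coins of all chance nodes in a fixed order, announcing when each one ends. It outputs the leaf determined by the named strategies and the coins. The strategy $\tau_i(\pi_i)$ names $\pi_i$ and plays each coin honestly with fresh randomness.

\section{Proof of the Classification}\label{Sec:Proof}

\begin{theorem}\label{Th:Main}
For $k$-player machines, and hence for Ludii games under Assumptions~\ref{As:Finite} and~\ref{As:Players}, the following hold.
\begin{enumerate}
\item A bounded, secret or unrestricted coin of bias $p\in(0,1)$ exists if and only if $p$ lies in the corresponding entry of Table~\ref{Tab:Main}.
\item A game $\mathcal{G}$ as in Section~\ref{Sec:Background} is simulated by a bounded machine if and only if all its chance probabilities are rational (for $k\leq2$) or algebraic (for $k\geq3$).
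\item Such a game is simulated by some machine if and only if all its chance probabilities are rational (for $k=1$) or computable (for $k=2$). For $k\geq3$ it always is.
\item For $k\geq2$, all these machines can be chosen deterministic.
\end{enumerate}
\end{theorem}

\begin{proof}
We verify the coins in (a)--(c), prove their optimality in (d)--(g), and treat the remaining statements in (h)--(j).

\smallskip\noindent\emph{(a) Algebraic coins.}
In the two-player machine, each round ends play with probability at least $1/4$. The honest player's corner is independent of the past and of the other corner. By bilinearity and~\eqref{Eq:Eigen}, the probability of ending in round $n$ with heads is therefore $p$ times the probability of ending in round $n$. A view reveals only the number of rounds, so this is a secret coin.

In the three-player machine, suppose that player $1$ chooses $x$ and the others are honest. The mean of~\eqref{Eq:Three} is
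\[
pF(x,w)+(1-F(x,w))p=p.
\]
The same calculation applies to player $2$. If player $3$ chooses $t$, the mean is $H(v,w)+(1-F(v,w))t=p$. This coin is bounded, and it is secret because views are constant.

\smallskip\noindent\emph{(b) Computable coins.}
Fix an honest player and a pure strategy of her opponent. Answers on which they agree are true. Until its first disagreement, an attempt in stage $n$ therefore loads $n$ and runs the program correctly.

The public history never depends on $E$. Up to and including the first disagreement of an attempt, it does not depend on the other flags of that attempt either. Conditionally on this history, the flags are thus independent, and a flag thinned $j$ times since it was set is $1$ with probability $4^{-j}$.

At a disagreement, let $e$ and $e'$ be these probabilities for the flags of the honest player and of her opponent. We claim that $e'\leq e/4$.
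\begin{itemize}
\item During loading, after $j\leq n$ increments, $E$ and $L$ have means $4^{-2n}$ and $4^{-2j-1}$. If $j=n$, the honest player holds $E$. If $j<n$, she holds $L$. In both cases $e'\leq e/4$ and $e\geq16^{-n}$.
\item During running, after $a$ increments and $b\leq a$ decrements of $c$ in this attempt (loading included), $P_c$ and $N_c$ have means $4^{-2a}$ and $4^{-2b-1}$. She holds $P_c$ if $a=b$, and $N_c$ if $a>b$. Again $e'\leq e/4$.
\end{itemize}
She wins with probability $e(1-e')\geq3e/4$, and her opponent wins with probability $e'(1-e)\leq e(1-e')/4$. In a settlement entered from loading, these two numbers are $\beta$ and $\gamma$. In one entered from running, they are normalised to have sum $1$, so $\beta\geq4/5$. In both cases
\[
\beta\geq\tfrac34\,16^{-n},\qquad\gamma\leq\beta/4.
\]
By~\eqref{Eq:Tail}, the means in~\eqref{Eq:Signs} have absolute value at most $31/75+1/2<1$. The honest strategy is thus well defined.

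Condition on the public history at the start of a settlement. We may generate the two infinite sequences of signs first, independently of the winner, and then choose the stopping round $j$ independently with probability $2^{-j}$. By~\eqref{Eq:Signs}, the expected score is
\begin{align*}
&\sum_{j\geq1}2^{-j}\bigl(\beta\,\mathbb{E}h_j+\gamma\,\mathbb{E}h'_j\bigr)\\
&\quad=y_n-\sum_{j\geq1}2^{-j-1}\,2\gamma\,\mathbb{E}h'_j+\sum_{j\geq1}2^{-j}\gamma\,\mathbb{E}h'_j=y_n.
\end{align*}

The length of an attempt in stage $n$ is bounded in terms of $n$, because the program halts on input $n$. Each contest in that stage therefore has a winner with probability bounded away from zero, and the stage almost surely has finitely many attempts. Let $R_n$ be the probability of reaching stage $n$, and $S_n$ the probability of entering a settlement in it. Then
\[
R_{n+1}=(R_n-S_n)/2\leq2^{-n}.
\]
Settlements end almost surely, and hence so does play.

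At step 4 the digit is $d_n$, and $E$ has conditional mean $16^{-n}$. By~\eqref{Eq:Tail}, plays that end in stage $n$ or in its settlement contribute
\[
S_ny_n+(R_n-S_n)\frac{16^{-n}d_n}{200}=R_ny_n-R_{n+1}y_{n+1}
\]
to the expected score. The sum over $n$ is $y_1$. Heads thus has probability $r+\theta y_1=p$.

\smallskip\noindent\emph{(c) Arbitrary coins.}
With at most one deviator, the majority in round $n$ is $b_n$. Play stops in that round with probability $2^{-n}$, so heads has probability $p$. All entries of Table~\ref{Tab:Main} are now attained.

\smallskip
For the converse we use a slightly more general object. A \emph{partial coin} has a third outcome, void. Let $g(\rho)$ be the probability of heads under $\rho$, and $f(\rho)$ the probability of heads or tails. We require that $f(\sigma)>0$, and that every variant $\rho$ of $\sigma$ ends almost surely and satisfies $g(\rho)=pf(\rho)$. Every coin is a partial coin.

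Let $f_T$ and $g_T$ count only plays that end within $T$ rounds, and let $u_T$ be the probability of not ending within $T$ rounds. These depend only on \emph{$T$-strategies}, the restrictions of strategies to views of length less than $T$. There are finitely many pure $T$-strategies. The functions $f_T,g_T,u_T$ are multilinear forms in the players' mixed $T$-strategies, with rational coefficients that can be computed from the machine. Since $0\leq g-g_T\leq f-f_T\leq u_T$, every variant $\rho$ satisfies
\begin{equation}\label{Eq:Trunc}
|g_T(\rho)-pf_T(\rho)|\leq u_T(\rho).
\end{equation}

\smallskip\noindent\emph{(d) A one-player partial coin has rational bias.}
Let $\rho$ choose a fresh uniform move in each round. It is a variant of $\sigma$. Every finite play that is possible under $\sigma$ is possible under $\rho$, so $f(\rho)>0$. Under $\rho$ the states form a finite Markov chain with rational transitions, whose hitting probabilities are rational. Hence $p=g(\rho)/f(\rho)\in\mathbb{Q}$.

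\smallskip\noindent\emph{(e) A bounded two-player coin has rational bias.}
Let $T$ be the bound, and consider the zero-sum matrix game with payoff $g_T$. Each honest strategy secures exactly $p$, so $p$ is its value. The value of a rational matrix game is the optimum of a rational linear program, and is therefore rational.

\smallskip\noindent\emph{(f) A bounded or secret coin has algebraic bias.}
There is a $T$ such that $f_T(\sigma)>0$ and $g_T(\rho)=pf_T(\rho)$ for all variants $\rho$. For a bounded coin, take the bound. For a secret coin, take any $T$ with $f_T(\sigma)>0$: whether play ends within $T$ rounds is determined by the deviator's final view, and is thus independent of the outcome.

Let the vector $\xi$ list the probabilities that $\sigma$ assigns to the pure $T$-strategies of all players. At $\xi$, the partial derivative of a multilinear form in the coordinate of a pure $T$-strategy $b$ of player $i$ is its value at the variant $(b,\sigma_{-i})$. Therefore
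\[
g_T(\xi)=pf_T(\xi),\qquad\nabla g_T(\xi)=p\,\nabla f_T(\xi).
\]
We finish with the standard argument that critical values are algebraic. The field $\mathbb{Q}(\xi)$ contains $p$. If $p$ were transcendental, we could extend it to a transcendence basis, and extend $\partial/\partial p$ to a derivation $\delta$ of $\mathbb{Q}(\xi)$ with $\delta p=1$. Applying $\delta$ to the first equation gives
\[
\nabla g_T(\xi)\cdot\delta\xi=f_T(\xi)+p\,\nabla f_T(\xi)\cdot\delta\xi.
\]
The second equation then gives $f_T(\xi)=0$, a contradiction.

\smallskip\noindent\emph{(g) A two-player partial coin has computable bias.}
Choose $T_0$ with $f_{T_0}(\sigma)>0$. By continuity, there are a rational $\kappa>0$ and an open box $B$ with rational corners, containing the $T_0$-strategy of $\sigma_1$, such that $f_{T_0}(\rho_1,\sigma_2)\geq\kappa$ for every mixed $T_0$-strategy $\rho_1\in B$. The machine, $T_0$, $\kappa$ and $B$ are finite data, which we build into an algorithm.

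Given a rational $\varepsilon>0$, enumerate all triples $(T,q,\rho_1)$ in which $T\geq T_0$, $q$ is rational, and $\rho_1$ is a rational mixed $T$-strategy whose restriction lies in $B$. Output $q$ as soon as, for all pure $T$-strategies $b$ of player $2$,
\begin{equation}\label{Eq:Test}
u_T(\rho_1,b)<\varepsilon,\qquad|(g_T-qf_T)(\rho_1,b)|<\varepsilon.
\end{equation}

This search ends. The functions $b\mapsto u_T(\sigma_1,b)$ are continuous on the compact space of pure strategies, and decrease pointwise to zero. By Dini's theorem, they are everywhere below $\varepsilon$ for some $T\geq T_0$. By~\eqref{Eq:Trunc}, the finitely many strict inequalities~\eqref{Eq:Test} then hold for $q=p$ and the $T$-strategy of $\sigma_1$. They also hold at all nearby rational points.

The output is accurate. Extend the accepted $\rho_1$ arbitrarily beyond round $T$, so that $\rho=(\rho_1,\sigma_2)$ is a variant. Averaging~\eqref{Eq:Test} over $\sigma_2$ and using~\eqref{Eq:Trunc} gives $|p-q|f_T(\rho)<2\varepsilon$. As $f_T(\rho)\geq\kappa$, we have $|p-q|<2\varepsilon/\kappa$. Thus $p$ is computable, and statement 1 is proved.

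\smallskip\noindent\emph{(h) Sufficiency for games.}
Consider the machine of Subsection~\ref{Sub:Game} and a pure deviation of player $i$. It names some pure strategy $\hat\rho_i$ of $\mathcal{G}$. Conditionally on the entire play before a coin starts, its continuation is a pure strategy for that coin, and the other players are honest. The coins therefore end almost surely and are independent with the intended biases. The leaf is distributed as under $(\hat\rho_i,\pi_{-i})$. Averaging gives both conditions of Definition~\ref{Def:Sim}. The machine is bounded if its coins are.

\smallskip\noindent\emph{(i) Necessity for games.}
Suppose that $M$ simulates $\mathcal{G}$. For a node $s$, let $c(s)>0$ be the product of the chance probabilities on the path to $s$. Call a leaf \emph{below} $s$ if its path contains $s$. Choose a pure profile $\pi$ that takes all the decisions on the path to $s$, and put $\sigma=\tau(\pi)$. In $\mathcal{G}$, the probability of ending below $s$ is $c(s)$ under $\pi$, and is at most $c(s)$ under any profile. In $M$ it is therefore $c(s)$ under $\sigma$, and at most $c(s)$ under every variant.

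Suppose that $M$ is bounded by $T$. Each pure $T$-strategy in the support of $\sigma_i$ then gives exactly $c(s)$ against $\sigma_{-i}$, since these probabilities average to $c(s)$. Form a one-round machine whose moves are the pure $T$-strategies in the supports. It outputs heads with the rational probability that the chosen strategies lead $M$ to a leaf below $s$. This is a bounded coin of bias $c(s)$. By statement 1, or trivially if $c(s)=1$, the number $c(s)$ lies in the field in the first column of Table~\ref{Tab:Main}. So does every $\mathcal{D}(s,s')=c(s')/c(s)$, which proves statement 2.

For general $M$, let $s$ be a chance node with child $s'$. Label the leaves below $s'$ heads, the other leaves below $s$ tails, and the rest void. The identity $g=\mathcal{D}(s,s')f$ holds under every mixed profile of $\mathcal{G}$, and so under every variant of $\sigma$. Since $f(\sigma)=c(s)>0$, we have a partial coin of bias $\mathcal{D}(s,s')$. Now (d) and (g) prove statement 3.

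\smallskip\noindent\emph{(j) Deterministic rules.}
If at most one player deviates in the machine $M'$ of Subsection~\ref{Sub:Description}, one summand in each round is fresh and uniform. The sum is then uniform given the past and the current moves of $M$. A pure deviation in $M'$ thus yields the same distribution of states and observations as the deviation in $M$ obtained by deleting its attached elements. Coins, secrecy, boundedness and simulations are all preserved.
\end{proof}

\section{Discussion}\label{Sec:Discussion}

Strategic simulation is weaker than the correspondence of game trees in~\cite{Soemers}. This strengthens the impossibility results, but limits the constructions in two ways. First, a simulating game may have additional equilibria. The machine of Subsection~\ref{Sub:Arbitrary} is the same for every $p$, and the bias is carried entirely by the strategies. A two-player coin, in contrast, determines its bias, which is the value of the zero-sum game where heads pays $1$. In particular, every computable number in $(0,1)$ is the value of a finite-state game with rational data.

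Second, the players commit to their strategies at the start. One could instead toss all coins first, and then play $\mathcal{G}$ move by move as in~\cite{Soemers}, reading off the stored results at chance nodes. With secret coins, the conditioning argument in (h) shows that these results are jointly independent of a deviator's view of the tosses. Conversely, any such hidden deal yields a secret coin for each chance branch. For $k\geq2$, a hidden deal therefore exists exactly when the probabilities are algebraic.

Irrational payoffs can be handled in expectation. Replace each leaf by a chance node that rounds each payoff independently to a neighbouring integer with the right mean. Theorem~\ref{Th:Main} then covers computable payoffs for two players, and all real payoffs for three or more.

Finally, for bounded coins, the step from two players to three is an instance of an honest-majority threshold.

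\begin{proposition}
Let $1\leq t<k$ and $p\in(0,1)$. A bounded coin of bias $p$ that no coalition of at most $t$ players can bias, even by pooling views and choosing moves jointly, exists if and only if $p$ is algebraic (for $2t<k$) or rational (for $2t\geq k$).
\end{proposition}

\begin{proof}
Rational biases are immediate, and (f) shows that $p$ must be algebraic. If $2t\geq k$, split the players into two coalitions of size at most $t$ and treat each as one player. Then (e) shows that $p$ is rational.

For $2t<k$ we use the player emulation method of Hirt and Maurer~\cite{Hirt}. Let $\mathcal{C}$ be a family of coalitions such that no one or two of them cover all players. We show by induction on $|\mathcal{C}|$ that every finite distribution with algebraic probabilities is drawn by a one-round machine that no member of $\mathcal{C}$ can bias.

If $|\mathcal{C}|\leq2$, a player outside all its members makes the draw. Otherwise choose distinct $C_1,C_2,C_3\in\mathcal{C}$. The honest moves in the three-player machine of Subsection~\ref{Sub:Algebraic} have algebraic distributions. Draw the $j$th of these moves by a machine for $\mathcal{C}\setminus\{C_j\}$, running all three in parallel with independent randomness. For any fixed moves of a coalition in $\mathcal{C}$, the three draws are independent and at least two have their honest distributions. By (a), the resulting coin has the intended bias. Running several such coins in parallel gives any algebraic distribution, as in Subsection~\ref{Sub:Game}.
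\end{proof}

\section{Conclusion}\label{Sec:Conclusion}

We have determined which chance probabilities a finite-state Ludii game with rational weights can strategically simulate against one deviating player. Full universality in this sense requires both cycles and a third player. Without cycles, the limit is the algebraic numbers. Without the third player, it is the computable reals. The impossibility proofs use only the machine model, so they hold for the finite-state games of any description language with rational chance. We leave open whether every computable bias remains attainable when there are more than two players and only one of them is honest.

\end{document}
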